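\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\CH}{\textsc{Creep-and-Halve}}
\newcommand{\Run}{\textsc{RunDown}}

\begin{document}

\title{A Short Proof for Static Contention Resolution with Costly Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Static Contention Resolution with Costly Collisions}
\institute{}
\maketitle

\begin{abstract}
In static contention resolution, an unknown number $n\geq 2$ of packets start together on a slotted channel, and each needs a slot in which it is the only sender. A slot with several senders is a collision. Biswas, Chakraborty, and Young charge a known cost $\C\geq 1$ per collision. For $\C$ at most polynomial in $n$, they use ternary channel feedback to obtain, with high probability, makespan and expected collision cost $\tilde{O}(n\sqrt{\C})$.

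We give a one-page proof of this guarantee, without the logarithmic factors, by using a simpler algorithm: raise the sending probability slightly after an empty slot, and halve it after any other slot. The expected collision cost is at most $6n\sqrt{\C}$, and the makespan is at most $(35n+\lg\C)\sqrt{\C}$ with probability at least $1-e^{-n}$. The proof consists of one supermartingale and one counting argument.

Separately, we give a short proof of the theorem for the original algorithm. We also show that, for polynomially bounded $\C$, the bound $O(n\sqrt{\C})$ on the larger of the two costs is optimal among fair algorithms, in which all active packets send independently with a common probability.

\keywords{Contention resolution \and Collision cost \and Multiplicative updates.}
\end{abstract}

\section{Introduction}

When devices share a communication channel and nobody coordinates them, they must discover for themselves how often to transmit. Transmitting too rarely leaves the channel idle, and transmitting too often causes collisions. The classical analysis of contention resolution charges one slot for either mistake. In a WiFi network, however, a collision can last far longer than an idle slot~\cite{ACY}.

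Biswas, Chakraborty, and Young~\cite{BCY} model this by assigning a cost $\C$ to every collision. Their main theorem says that, for $\C$ at most polynomial in $n$, a batch of $n$ packets can be delivered in $\tilde{O}(n\sqrt{\C})$ slots at an expected collision cost of $\tilde{O}(n\sqrt{\C})$, with high probability. Their algorithm, \textsc{Collision-Aversion Backoff} (CAB), first searches for a sending probability of order $1/(n\sqrt{\C})$ by running statistical tests on the channel. Most of their proof concerns this search.

We show that the search can be dropped. A fixed update rule meets both bounds, and its analysis never has to establish that the sending probability is close to the right value.

\subsection{Model and Notation}\label{sec:model}

We use the model of~\cite{BCY}. There are $n\geq 2$ packets, all present from the first slot. They have no identifiers and know no upper bound on $n$. A packet is \defn{active} until it succeeds, at which point it leaves.\medskip

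\noindent{\bf Multiple Access Channel.} In each slot, each active packet sends or listens. The slot is \defn{empty}, a \defn{success}, or a \defn{collision} according to whether it has zero, one, or several senders. Under \defn{ternary feedback}, every active packet learns which case occurred. We call a non-empty slot \defn{busy}. An algorithm is \defn{fair} if, in each slot and given the past, the active packets send independently with a common probability.\medskip

\noindent{\bf Metrics.} The \defn{makespan} $T$ is the number of slots until the last packet succeeds. If an execution has $K$ collisions, its \defn{collision cost} is $\C K$, where $\C\geq 1$ is known to the packets. In~\cite{BCY}, it is assumed that $\C\leq n^{\kappa}$ for a known constant $\kappa\geq 0$. We mention this bound wherever we need it.\medskip

\noindent{\bf Notation.} We write $\lg$ for the base-$2$ logarithm, and $\tilde{O}$ and $\tilde{\Omega}$ hide factors polylogarithmic in $n$. \defn{With high probability} (w.h.p.) means with probability $1-O(n^{-a})$, where the constant $a\geq 1$ may be chosen freely.

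\subsection{Our Results}

The main theorem of~\cite{BCY}, as proved there, gives w.h.p.\ a makespan of $O(n\sqrt{\C}\log n)$. It also gives an expected collision cost of $O(n\sqrt{\C}\log^2 n)$, once a failure event of polynomially small probability is excluded. Our algorithm, \CH, improves both bounds.

\begin{theorem}\label{thm:main}
For all $n\geq 2$ and $\C\geq 1$, the expected collision cost of \CH\ is at most $6n\sqrt{\C}$. All packets succeed with probability $1$, and with probability at least $1-e^{-n}$ the makespan is at most $(35n+\lg\C)\sqrt{\C}$. If $\C\leq n^{\kappa}$ for a constant $\kappa$, both bounds are $O(n\sqrt{\C})$.
\end{theorem}

This expectation is over all executions. Like CAB, the algorithm is fair. It does not use $\kappa$, and a listening packet only has to tell empty slots from busy ones.

The theorem of~\cite{BCY} is phrased as a statement about CAB. To cover that form too, Appendix~\ref{app:cab} gives a short proof for the unmodified algorithm, which saves one logarithmic factor in the collision cost. Theorem~\ref{thm:main} does not depend on it.

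\begin{theorem}\label{thm:cab}
Let $1\leq\C\leq n^{\kappa}$ for a constant $\kappa$, and let the constants in CAB be sufficiently large. There is an event $G$, holding w.h.p., on which CAB has makespan $O(n\sqrt{\C}\log n)$, and for which $E[\C K\cdot\mathbf{1}_G]=O(n\sqrt{\C}\log n)$.
\end{theorem}

Can a fair algorithm do better? A lower bound in~\cite{BCY} says no, up to logarithmic factors, when $\C=\Omega(n^2)$. The following version holds for every $\C$.

\begin{theorem}\label{thm:lower}
If a fair algorithm has makespan at most $\tau$ with probability at least $1/2$, then its expected collision cost is at least $\C(n-1)^2/(16\tau)$.
\end{theorem}

Thus either $\tau$ or the expected collision cost is at least $(n-1)\sqrt{\C}/4$. For $\C\leq n^\kappa$, Theorem~\ref{thm:main} matches this up to a constant factor.

\subsection{Why Is This Proof Simpler?}

The upper bound of~\cite{BCY} takes twenty-two lemmas. It divides the possible sending probabilities into six ranges, verifies the algorithm's decision in each range by concentration bounds, and then analyzes a separate procedure that delivers the packets.

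The proof of Theorem~\ref{thm:main} takes three short lemmas, all in Section~\ref{sec:analysis}. One calculation covers every slot, whatever the sending probability and however many packets remain. There is no estimate of $n$, no division into phases, and no special treatment of the last few packets. The only probabilistic tools are the union bound, monotone convergence, and the inequalities of Markov and Jensen.

\section{Related Work}

For the static problem with unit collision cost, Bender et al.~\cite{BFHKL} analyze the makespan of several backoff algorithms. Anderton et al.~\cite{ACY} show that collisions strongly affect how such algorithms perform in WiFi.

The closest work to ours is~\cite{BCY}, to which we owe the model, the theorem, and the target sending probability. A later version with Zhou~\cite{BCYZ} has appeared. We have not examined its full text, and our comparisons refer to~\cite{BCY}. Biswas and Young study costly collisions for the wakeup problem, which asks for a single success, in static~\cite{BY25} and dynamic~\cite{BY26} settings. The latter paper, from September 2026, quotes $\tilde{O}(n\sqrt{\C})$ for our problem. It also charges the collision probability of a slot to its success probability when contention is low. Our accounting is similar in spirit, but applies at every level of contention.

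Multiplying the sending probability by a feedback-dependent factor is an old idea; see Hajek and van Loon~\cite{HvL}. Awerbuch et al.~\cite{ARS} use it against jamming, and counting increases against decreases, as in our Lemma~\ref{lem:count}, is familiar from that line of work. Chang, Jin, and Pettie~\cite{CJP} use a potential function to show that such a rule attains throughput close to $1/e$. Their rule raises the probability on empty slots, lowers it on collisions, and ignores successes. Halving on any sign of activity appears in the beeping algorithm of Scott et al.~\cite{SJX}.

In the WiFi literature, Bianchi~\cite{Bianchi} derives an optimal sending probability that scales inversely with $n$ and with the square root of the collision duration. Idle Sense~\cite{HRGD} steers toward it by counting the empty slots between busy ones. Finally, obtaining tail bounds from an exponential supermartingale is standard drift analysis~\cite{Hajek}. Our contribution is the choice of update factors for this problem, together with the potential that makes the analysis short.

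\section{Technical Overview for Upper Bound}

This section gives informal motivation and then states the algorithm. When $m$ packets each send with probability $p$, call $\lambda=mp$ the \defn{contention}. For small $\lambda$, a slot is a success with probability about $\lambda$ and a collision with probability $O(\lambda^2)$. As observed in~\cite{BCY}, the two costs balance when $\lambda$ is about $1/\sqrt{\C}$.\medskip

\noindent{\bf A Straw Man.} We might halve $p$ on each collision and raise it on each empty slot. At the desired contention, only about one slot in $\C$ is a collision, so the increase would have to be by a factor of $1+\Theta(1/\C)$. Merely doubling $p$ would then take $\Theta(\C)$ slots, which exceeds our budget when $\C\gg n^2$.

\subsection{Our Approach}

\noindent{\bf Reacting to Every Busy Slot.} Busy slots are a more frequent signal: about one slot in $\sqrt{\C}$ should be busy. We therefore halve $p$ even after a success, and multiply it by $1+\eps$ after an empty slot, where $\eps=\Theta(1/\sqrt{\C})$. Undoing one halving takes $O(1/\eps)$ empty slots, and there are $n+K$ halvings. So a bound on $K$ also bounds the makespan.\medskip

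\noindent{\bf Paying for Collisions with Contention.} View $\lambda$ as an account balance. An empty slot deposits $\eps\lambda$, and a busy slot withdraws at least $\lambda/2$. Lemma~\ref{lem:slot} shows that the expected deposit is at most $\eps$ times the probability of a success, while the expected withdrawal is at least half the probability of a collision. The balance starts at $\eps n$ and stays non-negative, and there are only $n$ successes. We should therefore expect $O(\eps n)$ collisions. Writing this argument multiplicatively gives a tail bound at the same time.

\subsection{Our Algorithm}

Set $\eps=1/(2\sqrt{\C})$, so that $0<\eps\leq 1/2$. Each packet runs the following until it succeeds.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
\CH\smallskip

Start with $p\leftarrow\eps$. In each slot:
\begin{enumerate}
\item Send with probability $\min\{p,1\}$, and listen if not sending.
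\item If the slot is empty, set $p\leftarrow(1+\eps)p$. If it is busy, set $p\leftarrow p/2$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent All active packets receive the same feedback, so they hold the same value of $p$.

\section{Analysis for Our Upper Bound}\label{sec:analysis}

We start with a single slot. Let $q_0$, $q_1$, and $q_2$ be the probabilities that it is empty, a success, and a collision, respectively.

\begin{lemma}\label{lem:slot}
Suppose that $m\geq 1$ packets send independently, each with probability $\min\{p,1\}$, and let $\lambda=mp$. Then $\lambda q_0\leq q_1$ and $q_2\leq\lambda(q_1+q_2)$.
\end{lemma}
\begin{proof}
If $p\geq 1$, then $q_0=0$ and $\lambda\geq 1$, so both claims hold. Otherwise,
\[
\lambda q_0=mp(1-p)^m\leq mp(1-p)^{m-1}=q_1.
\]
For the second claim, number the packets, and condition on the slot being busy and on its lowest-numbered sender. Each later packet still sends with probability $p$, so a collision has conditional probability at most $mp$.\qed
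\end{proof}

The next lemma controls the total number of collisions.

\begin{lemma}\label{lem:potential}
$E[(4/3)^K]\leq e^{3\eps n}$.
\end{lemma}
\begin{proof}
After $t$ slots, let $S_t$ and $K_t$ be the numbers of successes and collisions so far, and let $\lambda_t$ be $n-S_t$ times the current value of $p$. Define
\[
\Phi_t=(1+\lambda_t)\,(1-\eps)^{S_t}\,(4/3)^{K_t}.
\]
Once all packets have succeeded, $\Phi_t$ is constant. Before then, condition on the first $t$ slots and write $\lambda=\lambda_t$. The difference $\Phi_{t+1}-\Phi_t$, divided by $(1-\eps)^{S_t}(4/3)^{K_t}$, is at most
\begin{align*}
1+(1+\eps)\lambda-(1+\lambda) &= \eps\lambda && \text{after an empty slot,}\\
(1-\eps)(1+\lambda/2)-(1+\lambda) &\leq -\eps-\lambda/3 && \text{after a success,}\\
(4/3)(1+\lambda/2)-(1+\lambda) &= 1/3-\lambda/3 && \text{after a collision.}
\end{align*}
Weighting the right-hand sides by $q_0$, $q_1$, and $q_2$ gives
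\[
\eps\,(\lambda q_0-q_1)+\tfrac13\big(q_2-\lambda(q_1+q_2)\big),
\]
which is at most $0$ by Lemma~\ref{lem:slot}. Since $S_t\leq n$, it follows that
\[
(1-\eps)^n\,E[(4/3)^{K_t}]\leq E[\Phi_t]\leq\Phi_0=1+\eps n\leq e^{\eps n}.
\]
Now use $1-\eps\geq e^{-2\eps}$, valid for $0\leq\eps\leq 1/2$, and let $t\to\infty$ by monotone convergence.\qed
\end{proof}

Our last lemma involves no probability.

\begin{lemma}\label{lem:count}
In every execution, $T\leq(5n+3K+\lg\C)\sqrt{\C}$.
\end{lemma}
\begin{proof}
The value $p$ grows only after an empty slot, which requires $p<1$. Hence $p<2$ at all times. Take any integer $t\leq T$, and let $B\leq n+K$ be the number of busy slots among the first $t$. Since $1+\eps\geq 2^{\eps}$ for $0\leq\eps\leq 1$, after these slots we have
\[
2>p=\eps\,(1+\eps)^{t-B}\,2^{-B}\geq\eps\,2^{\eps t-(1+\eps)B}.
\]
Therefore $t\leq\big((1+\eps)B+\lg(2/\eps)\big)/\eps\leq(3B+4+\lg\C)\sqrt{\C}$. Finally, $3B+4\leq 5n+3K$ because $n\geq 2$.\qed
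\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.} Since $e^{1/4}<4/3$, Lemma~\ref{lem:potential} gives $E[e^{K/4}]\leq e^{3\eps n}$. By Jensen's inequality, $E[K]\leq 12\eps n$, so $E[\C K]\leq 6n\sqrt{\C}$. In particular, $K$ is finite with probability $1$, and so is $T$ by Lemma~\ref{lem:count}. By Markov's inequality,
\[
\Pr(K\geq 10n)\leq e^{3\eps n-5n/2}\leq e^{-n}.
\]
When $K<10n$, Lemma~\ref{lem:count} gives $T\leq(35n+\lg\C)\sqrt{\C}$. If $\C\leq n^{\kappa}$, this is at most $(35+\kappa)n\sqrt{\C}$.\qed

\section{Lower Bound}

We keep the convexity step of~\cite{BCY}, but apply it to success probabilities in place of contention. This removes the need to separate high contention from low contention.\medskip

\noindent{\bf Proof of Theorem~\ref{thm:lower}.} If $m\geq 2$ packets send independently with probability $p$, then
\[
q_1^2=m^2p^2(1-p)^{2m-2}\leq 4\binom{m}{2}p^2(1-p)^{m-2}\leq 4q_2.
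\]
Let $s_t$ be the probability that slot $t$ begins with at least two active packets and is a success. Let $k_t$ be the probability that slot $t$ is a collision. Averaging over the past and applying Jensen's inequality gives $s_t^2\leq 4k_t$. With probability at least $1/2$, the first $\tau$ slots contain $n-1$ such successes. So, by the Cauchy--Schwarz inequality,
\[
\Big(\frac{n-1}{2}\Big)^2\leq\Big(\sum_{t\leq\tau}s_t\Big)^2\leq 4\tau\sum_{t\leq\tau}k_t\leq 4\tau\,E[K].
\]
Multiplying by $\C/(4\tau)$ finishes the proof.\qed\medskip

\noindent{\bf Why an Expectation?} The collision bound, here and in~\cite{BCY}, cannot be turned into a high-probability bound on the cost itself for all $\C$. Suppose that, with probability at least $1/2$, a fair algorithm finishes within $\tau$ slots and has no collision. Stopping the argument above at the first collision shows that a collision occurs with probability at least $(n-1)^2/(16\tau)$. For $\C=n^3$ and $\tau=\tilde{O}(n\sqrt{\C})$, this probability is $\tilde{\Omega}(n^{-1/2})$, and one collision already costs more than $\tilde{O}(n\sqrt{\C})$.

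\section{Conclusion and Future Work}

For a static batch and polynomially bounded $\C$, a single update rule gives makespan $O(n\sqrt{\C})$ w.h.p.\ and expected collision cost $O(n\sqrt{\C})$.

Two questions raised in~\cite{BCY} are not settled here. The first is how to handle packets that arrive over time, which would no longer share one value of $p$. The second is whether the lower bound extends to all algorithms, including those that give different packets very different sending probabilities.

\appendix

\section{Analysis for the Original Algorithm}\label{app:cab}

Here we prove Theorem~\ref{thm:cab}. The outline, which treats sampling first and delivery second, is that of~\cite{BCY}. We use none of its lemmas, and we account for the packets that leave during sampling. Throughout, $n$ is sufficiently large, $1\leq\C\leq n^\kappa$, and $N=n\sqrt{\C}$.

\subsection{Preliminaries}

We restate CAB with its nested tests merged, rounding all numbers of slots and windows up. It has two constants, $c$ and $d$, and starts with $w=\C$.

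A \defn{sample} consists of $\ell\sqrt{\C}$ slots with sending probability $1/w$, where $\ell=d\ln w$. If the sample has $X$ successes and $Y$ collisions, CAB follows the first rule that applies.
\begin{enumerate}
\item If $X>\ell/(20e)$ or $Y\geq\ell\sqrt{\C}/(8e^2)$, double $w$ and sample again.
\item If $X\leq 2\ell/10^5$, halve $w$ and sample again.
\item Otherwise, execute \Run\ with $w_0=w$.
\end{enumerate}
A \defn{window} of size $w$ consists of $w$ slots with sending probability $2/w$. \Run\ executes \defn{shrinking windows} of sizes $w_i=w_0/2^i$, for $i=0,1,\dots$, as long as $w_i\geq 8\sqrt{\C}\lg w_0$. It then executes $c\ln w_0$ \defn{final windows} of size $w_0$.

We use the Chernoff bounds~\cite[Chapter~4]{MU} in the following form, which follows by coupling with independent trials.\medskip

\noindent{\bf Fact 1.} {\it Let $0<\delta<1$. Suppose that each of $L$ slots is a ``hit'' with probability at most $\mu/L$, whatever the past. Then there are fewer than $(1+\delta)\mu$ hits, except with probability $e^{-\delta^2\mu/3}$. If each probability is instead at least $\mu/L$, then there are more than $(1-\delta)\mu$ hits, with the same error bound.}\medskip

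Sometimes our lower bound on the probability holds only while enough packets remain active. We then count all later slots as hits. The conclusion becomes that either too few packets remain or the true count is as large as claimed.

\subsection{Correctness Analysis for Sampling}

\begin{lemma}\label{lem:sample}
Suppose that a sample starts with at least $3n/4$ active packets and with $\min\{\C,N\}\leq w\leq\max\{\C,400N\}$. Then, w.h.p.:
\begin{enumerate}
\item[(a)] $X=O(\sqrt{n}\log n)$;
\item[(b)] $w$ is not doubled if $w\geq 200N$, and it is halved if $w\geq 10^5N$;
\item[(c)] $w$ is not halved if $w\leq 400N$, and it is doubled if $w\leq 8N$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\ell=O(\log n)$. If $w\geq\sqrt{n}$, then also $\ell\geq(d/2)\ln n$, so Fact~1 with $\mu=\Omega(\ell)$ and constant $\delta$ has error $n^{-\Omega(d)}$.

(a) A slot is busy with probability at most $\min\{1,n/w\}$. This is at most $\sqrt{n/\C}$, both when $w\geq\C$ and when $w\geq N$. Apply Fact~1 with $\mu=\Theta(\sqrt{n}\log n)$. In particular, w.h.p.\ at least $n/2$ packets remain active throughout the sample.

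(b) Let $w\geq xN$, where $x\in\{200,10^5\}$. A slot is busy with probability at most $1/(x\sqrt{\C})$, so w.h.p.\ $X+Y\leq 2\ell/x$. For $x=200$, this excludes Rule~1, since $20e$ and $8e^2$ are less than $100$. For $x=10^5$, it also triggers Rule~2.

(c) First let $n\leq w\leq xN$, where $x\in\{8,400\}$. While at least $n/2$ packets are active, a slot is a success with probability at least
\[
\frac{n}{2w}\Big(1-\frac1n\Big)^{n-1}\geq\frac{1}{2ex\sqrt{\C}}.
\]
Taking $\delta=1/5$ gives $X>2\ell/(5ex)$ w.h.p. For $x=400$, this excludes Rule~2. For $x=8$, it triggers Rule~1.

Now let $w<n$. While at least $n/2$ packets are active, a slot is a collision with probability at least
\[
\Pr\big(\mathrm{Bin}(\lceil n/2\rceil,1/n)\geq 2\big)=1-\tfrac32e^{-1/2}+o(1)>\frac{1}{4e^2}.
\]
If $w\geq\sqrt{n}$, taking $\delta=1/2$ shows that Rule~1 applies w.h.p. If $w<\sqrt{n}$, a slot fails to be a collision with probability at most $n(1-1/w)^{n/2-1}\leq e^{-\Omega(\sqrt{n})}$. So w.h.p.\ every slot is a collision, and Rule~1 applies again. This includes $w=1$, where $Y$ and its threshold are both $0$.\qed
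\end{proof}

As long as these conclusions hold, a doubling ends below $400N$, so it cannot be followed by a halving. Likewise, a halving ends above $200N$, so it cannot be followed by a doubling. Thus $w$ moves in one direction and stays in the range required by Lemma~\ref{lem:sample}. There are $O(\log n)$ samples, and together they remove $O(\sqrt{n}\log^2 n)\leq n/4$ packets. By induction and a union bound, w.h.p.\ the conclusions hold for every sample, and \Run\ starts with $8N<w_0<10^5N$.

\subsection{Correctness Analysis for \Run}

\begin{lemma}\label{lem:run}
Let $8N<w_0<10^5N$ and $n_i=n/2^i$. W.h.p., each shrinking window $i$ starts with at most $\max\{n_i,\ln^2 n\}$ active packets, and no packet remains after the final windows.
\end{lemma}
\begin{proof}
We use induction on $i$. The case $i=0$ is immediate, and so is the step from $i$ to $i+1$ when $n_i\leq\ln^2 n$. Otherwise, note that $w_i\geq 8n_i$. While more than $n_i/2$ packets are active, a slot is a success with probability at least
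\[
\frac{n_i}{2}\cdot\frac{2}{w_i}\Big(1-\frac{2n_i}{w_i}\Big)\geq\frac{3n_i}{4w_i}.
\]
By Fact~1 with $\delta=1/3$, at most $n_i/2$ packets remain after the window, except with probability $e^{-\Omega(\ln^2 n)}$. There are $O(\log n)$ shrinking windows.

In each slot of a final window, a given active packet succeeds with probability at least $(2/w_0)(1-2n/w_0)\geq 1/w_0$. So some packet survives these windows with probability at most $n w_0^{-c}\leq n^{1-c}$.\qed
\end{proof}

\subsection{Cost Analysis}

\noindent{\bf Proof of Theorem~\ref{thm:cab}.} Let $G$ be the event that the conclusions of Lemmas~\ref{lem:sample} and~\ref{lem:run} hold throughout the execution. We have shown that $G$ holds w.h.p. On $G$, the makespan is $O(\sqrt{\C}\log^2 n+w_0\log w_0)=O(N\log n)$.

To count collisions, stop the execution after the first sample or window that violates these conclusions, and in any case when \Run\ ends. The stopped execution has at least $K\cdot\mathbf{1}_G$ collisions. By Lemma~\ref{lem:slot} and $q_1+q_2\leq\min\{1,\lambda\}$, a slot with contention $\lambda$ is a collision with probability at most $\min\{\lambda,\lambda^2\}$. This bounds the expected number of collisions in each part of the stopped execution.
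\begin{itemize}
\item For each $j\geq 0$, there is at most one sample with $w=2^j\C$. It contributes $O(\sqrt{\C}\log n)\cdot n/w=O(2^{-j}n\log n/\sqrt{\C})$.
\item The $O(\log n)$ other samples follow halvings, so they have $w>N$. Each contributes $O(\sqrt{\C}\log n)\cdot(n/w)^2=O(\log n/\sqrt{\C})$.
\item A window of size $w$ that starts with $m$ packets contributes at most $\lceil w\rceil(2m/w)^2\leq 8m^2/w$. For shrinking window $i$, this is at most $(n_i+\ln^4 n)/\sqrt{\C}$, since $w_i\geq 8\sqrt{\C}\max\{n_i,1\}$. For a final window, it is at most $n/\sqrt{\C}$. There are $O(\log n)$ windows of each kind.
\end{itemize}
The total is $O(n\log n/\sqrt{\C})$, and multiplying by $\C$ proves the theorem.\qed

\end{document}
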